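# How Deep Does the Course Tree Grow? A Depth Law for Untruncated Hierarchical Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RHT recommender of Hou et al., like the HOO algorithm on which it is built, adds one node to a binary tree in every round and never limits the depth. After $T$ rounds the depth could be as large as $T$, and the known fast variants prevent this by changing the algorithm. We determine the depth of the unchanged algorithms for every weakly Lipschitz reward function. If the tree has dimension $d$ and the near-optimal nodes multiply with exponent $d_0$, the depth is $\big(\frac{d+2}{d_0+2}+o(1)\big)\log_2T$. The depth of a recommendation also certifies its quality. This proves the $O(T\ln T)$ running time stated for RHT, and shows that the original anytime HOO can be executed in $O(T\ln^4T)$ rather than quadratic time without altering any decision. Without smoothness, the depth can be nearly linear. With smoothness at one maximizer only, it can still be polynomial.

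## I. Introduction

A recommender with an enormous catalog cannot examine every course for every student. Hou et al. [1] therefore divide the students into context cells and grow a binary tree of course regions in each cell. In every round their algorithm, Reformational Hierarchical Trees (RHT), walks from the root to an unexplored node, recommends a course from it, and updates the path.

The cost of a round is proportional to the length of this walk. Table I of [1] gives the total as $O(T\ln T)$, without proof. The claim is not evident, because an optimistic search is meant to unbalance its tree and nothing in RHT stops a branch from growing. Indeed, the underlying algorithm, hierarchical optimistic optimization (HOO) [2], was published with a quadratic running time, and its authors truncated the tree to reach $O(T\ln T)$.

We ask how deep the tree grows when it is left alone. It turns out that every walk has two parts. In the upper part, the search follows the rewards down to some accuracy $\epsilon$, which takes $d\log_2(1/\epsilon)$ levels. In the lower part, the confidence terms divide the visits almost evenly between siblings, which takes another $2\log_2(1/\epsilon)$ levels. Our contributions are as follows.

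- We prove upper and lower bounds on the depth for each instance, with the exact leading constant. The height of the tree determines the near-optimality dimension.
- We show that a course recommended at depth $H$ is within $2^{-H/(d+2)+O(\sqrt{\ln T})}$ of optimal.
- We prove the running time claimed for RHT, and give an exact near-linear implementation of the original HOO.
- We construct very deep trees when the weak Lipschitz assumption is removed or localized.

Section II reviews related works and Section III gives the model. Section IV proves the depth law. Section V implements anytime HOO, and Section VI derives the time bounds. Section VII gives the counterexamples, and Section VIII concludes.

## II. Related Works

Existing depth guarantees come from modifying the search. Truncated HOO [2] uses the horizon to stop near depth $(d/2)\log_2T$. HCT [3] expands a node only after its confidence width has fallen to its resolution. POLY-HOOT [4] and LD-HOO [5] impose a depth limit. We use the threshold of HCT in our analysis, but the algorithms we study do not enforce it. To our knowledge, no logarithmic depth bound was known for them.

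A second line of work concerns regret. The index $V$ below is that of UCT [6]. Coquelin and Munos [7] used a comb-shaped tree to give UCT very large regret, and studied a growing-tree algorithm that concentrates on the optimal branch. Our counterexamples share the comb shape, but are designed to keep the search moving down the spine. Grill et al. [8] introduced the tree-based near-optimality dimension and a local smoothness assumption, which suffices for the analysis of HCT [9].

The optimism argument and the counting in Theorem 1(c) follow [2]. Section V adapts the kinetic tournaments of Basch et al. [10]. Its depth-weighted potential comes from the folklore analysis of kinetic segment trees.

## III. Problem Formulation

### A. System Model

There are $T\ge3$ rounds with i.i.d. contexts. RHT uses a context only to select its cell $P$, and only that cell's tree changes. We condition on the sequence of cells and study one tree, numbering its rounds $t=1,2,\dots$.

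Given the past and the recommended course $c_t$, the reward $r_t\in[0,1]$ has mean $f(c_t)$, where $f(c)=\mathbb E[f(x,c)\mid x\in P]$. Write $f^*=\sup f$.

### B. Course Tree Model

The nodes of an infinite binary tree are nonempty sets of courses, and each node is partitioned by its two children. The depth of $v$ is $|v|$. For parameters $k_1>0$ and $m\in(0,1)$, put
$$\epsilon_h=k_1m^h,\qquad d=\frac1{\log_2(1/m)},\qquad D=1+\frac2d,\qquad \Delta_v=f^*-\sup_v f .$$

**Assumption 1.** Every node satisfies $\sup_vf-\inf_vf\le\max\{\Delta_v,\epsilon_{|v|}\}$.

This follows from the diameter and weak Lipschitz assumptions of [1], [2], applied to the cell mean $f$.

Before a round, let $n_v$ count the earlier walks that contained $v$, and let $\hat\mu_v$ be their mean reward. For a visited non-root node with children $v',v''$, define
$$b_v=\sqrt{\Lambda/n_v},\qquad V_v=\hat\mu_v+b_v,\qquad B_v=V_v+\epsilon_{|v|},$$
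$$E_v=\min\{B_v,\max(E_{v'},E_{v''})\}.$$
For an unvisited node, $V_v=B_v=E_v=\infty$. Here $B$ and $E$ are the *Bound* and *Estimation* of [1]. We omit its context term, which is the same at all nodes and affects no decision.

A walk leaves the root and repeatedly takes a child with the largest $E$, breaking ties arbitrarily. It stops at the first unvisited node and recommends a course from it, chosen at random or by any other rule. Thus $n_v=1+n_{v'}+n_{v''}$ at each visited non-root node. The two algorithms differ only in $\Lambda$:

- **RHT** uses $\Lambda=k_2\ln T$. We take a constant $k_2\ge2$; the proof of Theorem 2 in [1] uses $k_2=2$.
- **HOO** uses $\Lambda=2\ln(t-1)$ in round $t\ge2$ and needs no horizon.

Let $\beta$ be the larger $E$-value of the root's children. Unrolling the recursion gives
$$\beta=\max_{\text{infinite branches}}\ \min_{v\text{ on the branch},\ |v|\ge1}B_v. \tag{1}$$
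The value $E$ never decreases along the walk, so every non-root node on the walk has $B_v\ge\beta$.

### C. The Depth of the Learning Algorithm

Let $H_t$ be the depth at which round $t$ stops. The *height* after $n$ rounds is $\max_{t\le n}H_t$.

**Definition 1.** Let $N_h\ge1$ be the number of depth-$h$ nodes with $\Delta_v\le\epsilon_h$. The *workload* and the *near-optimality dimension* are
$$W_h=\sum_{k=0}^hN_km^{-2k},\qquad d_0=\limsup_{h\to\infty}\frac{\ln N_h}{h\ln(1/m)}\in[0,d].$$

Throughout, $C$ and $\kappa$ are positive constants depending only on $k_1$ and $m$. The value of $C$ may change from line to line.

## IV. Depth of the Hierarchical Tree

### A. A Deterministic Property of the Estimation

Although $E_v$ depends on the whole subtree of $v$, it is nearly determined by the statistics of $v$ alone.

**Lemma 1.** If $\Lambda\ge2$, then $V_v\le E_v\le V_v+\epsilon_{|v|}$ for arbitrary rewards in $[0,1]$. Consequently, if the walk enters $v$ rather than its sibling $s$, then
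$$V_s\le V_v+\epsilon_{|v|}. \tag{2}$$

*Proof.* The upper bound is immediate. For the lower bound, by induction from the leaves it suffices to find a child whose index is at least $V_v$. An unvisited child will do.

Otherwise $n=n_v\ge3$, and the children's counts satisfy $\sqrt{n'}+\sqrt{n''}\ge1+\sqrt{n-2}$. Also
$$\frac{n-1}{\sqrt n}=\sqrt{n-2+1/n}\le\sqrt{n-2}+\frac16 .$$
The children hold all but one of the rewards of $v$, so
$$n'V_{v'}+n''V_{v''}\ge(n-1)\hat\mu_v-1+\sqrt\Lambda\Big(\frac{n-1}{\sqrt n}+\frac56\Big)\ge(n-1)V_v .$$
Since $n'+n''=n-1$, the required child exists. Finally, (2) follows from $V_s\le E_s\le E_v$. ∎

### B. Depth Analysis

Summing over the earlier rounds $\tau$ whose walks contained $v$, let
$$S_v=\sum_\tau\big(r_\tau-f(c_\tau)\big),\qquad R_v=\sum_\tau\big(f^*-f(c_\tau)\big).$$

**Definition 2.** Round $t$ is *regular* if $\Lambda\ge\max(2,\ln t)$ and the following hold at its start.

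- **(G1)** Every non-root node has $|S_v|\le\frac78\sqrt{\Lambda n_v}$.
- **(G2)** Every non-root node has $R_v\le n_v\epsilon_{|v|}+3\sqrt{\Lambda n_v}$.
- **(G3)** Take any integer $\ell\ge\Lambda$ and any branch, and let $s_h$ be the sibling of its depth-$h$ node. For all $1\le i\le K\le\ell$ and all integers $\ell\ge j_i\ge\dots\ge j_K\ge0$ with $n_{s_h}\le2^{j_h}$,
$$\sum_{h=i}^K2^{-j_h/2}|S_{s_h}|\le2\ell .$$

Condition (G3) says that large fluctuations cannot occur at many levels of one branch. It is needed for the exact leading constant.

**Lemma 2.** For RHT, with probability at least $1-3/T$, all rounds in all cells are regular. For HOO, almost surely all but finitely many rounds are regular.

*Proof.* See Appendix A. ∎

Under (G1), every visited non-root node satisfies
$$\tfrac18b_v\le B_v-\big(f^*-R_v/n_v+\epsilon_{|v|}\big)\le2b_v. \tag{3}$$
Assumption 1 gives $\Delta_v\le R_v/n_v\le2\Delta_v+\epsilon_{|v|}$, and hence
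$$B_v\ge f^*-2\Delta_v+\tfrac18b_v. \tag{4}$$
Every node has a child with the same gap $\Delta$, so some branch has gap zero throughout. By (1) and (4), condition (G1) implies $\beta\ge f^*$.

Fix a regular round $t$ with walk $v_0,\dots,v_H$. Define its *crossover depth* $g\ge0$ by letting $g+1$ be the first $h\ge1$ with $n_{v_h}\le\Lambda\epsilon_h^{-2}$. The next two lemmas treat the parts of the walk above and below this depth.

**Lemma 3.** Every course $c\in v_g$ has $f^*-f(c)\le6\epsilon_g$. If $g\ge1$, then $t>\kappa\Lambda W_g$.

*Proof.* For $g=0$, apply Assumption 1 at the root. For $g\ge1$ we have $b_{v_g}<\epsilon_g$, so (3) gives
$$f^*\le\beta\le B_{v_g}\le f^*-\Delta_{v_g}+3\epsilon_g .$$
Thus $\Delta_{v_g}\le3\epsilon_g$, and Assumption 1 gives the first claim. We also obtain $\beta\le f^*+3\epsilon_g$.

Let $\mathcal U$ be the set of topmost non-root nodes with $B_u\le\beta$. By (1), every infinite branch meets $\mathcal U$. The subtrees of its nodes are disjoint, so $\sum_{u\in\mathcal U}n_u<t$.

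For $u\in\mathcal U$, put $\eta_u=\Delta_u+\epsilon_g$. From (4),
$$b_u\le24\eta_u. \tag{5}$$
Applying (G2) to the children of $u$ gives
$$R_u\le1+n_um\epsilon_{|u|}+3\sqrt{2\Lambda n_u}\le n_u(m\epsilon_{|u|}+6b_u).$$
Then (3) yields $B_u\ge f^*+(1-m)\epsilon_{|u|}-6b_u$. Together with (5), this shows that
$$\epsilon_{|u|}\le C\eta_u. \tag{6}$$

Now consider a node $w$ of depth $k\le g$ with $\Delta_w\le\epsilon_k$. Choose an infinite branch through $w$ on which all gaps are at most $\Delta_w$. Charge $m^{-2k}$ to the node $u\in\mathcal U$ on this branch. The total charge is $W_g$.

For such a pair, $\eta_u\le2\epsilon_k$, so (6) gives $k\le|u|+C$. Since $w$ and $u$ lie on one branch, each $u$ is charged by a bounded number of nodes at each depth. Only depths with $\epsilon_k\ge\eta_u/2$ contribute. Summing a geometric series and using (5), the charge to $u$ is at most $C\eta_u^{-2}\le Cn_u/\Lambda$. Hence $W_g<Ct/\Lambda$. ∎

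**Lemma 4.** $H\le Dg+C\sqrt\Lambda$.

*Proof.* We may assume $H>g+2$. Let $I=\{g+2,\dots,H-1\}$, let $s_h$ be the sibling of $v_h$, and put
$$p_h=n_{v_h},\qquad q_h=n_{s_h},\qquad p^*=\Lambda\epsilon_{g+1}^{-2}\ge p_{g+1}.$$
For a visited node, write $z_v=|S_v|/\sqrt{\Lambda n_v}\le7/8$.

Let $h\in I$. The node $v_h$ is visited, and so is $s_h$, since otherwise the walk would have preferred it. Both lie in $v_g$, where $f$ varies by at most $6\epsilon_g$. So (2) gives
$$(1-z_{s_h})\sqrt{\Lambda/q_h}\le(1+z_{v_h})\sqrt{\Lambda/p_h}+7\epsilon_g .$$
Rearranging,
$$\sqrt{p_h/q_h}\le1+e_h,\qquad e_h=8\Big(z_{v_h}+z_{s_h}+\frac7m\sqrt{p_h/p^*}\Big). \tag{7}$$

*Step 1: coarse balance.* Since $e_h\le C$ and $p_{h-1}=1+p_h+q_h$, there is a constant $\rho<1$ such that
$$p_h\le\rho\,p_{h-1},\qquad p_{h-1}\le Cq_h\qquad(h\in I). \tag{8}$$
Thus $|I|\le C\ln t$. Lemma 3 and $W_g\ge m^{-2g}$ give $g\le C\Lambda$. Therefore $H\le C\Lambda$.

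*Step 2: total imbalance.* Apply (G3) on $I$ with $j_h=\lceil\log_2p_{h-1}\rceil$ and $\ell=\lceil C\Lambda\rceil$. By (8), $q_h\le2^{j_h}\le Cq_h$, so
$$\sum_{h\in I}z_{s_h}\le C\sqrt\Lambda .$$

Next, $q_H\le1$, because a node cannot be entered twice while its sibling is unvisited. So all but at most $H-h+1$ of the visits to $v_h$ entered some $s_k$ with $k\in I$ and $k>h$. By (8), $q_k\le\rho^{k-1-h}p_h$ and $p_h\ge\rho^{-(H-1-h)}$. Hence
$$z_{v_h}\le\sum_{k\in I,\ k>h}\rho^{(k-1-h)/2}z_{s_k}+(H-h+1)\rho^{(H-1-h)/2}.$$
Summing over $h$ gives $\sum_Iz_{v_h}\le C\sqrt\Lambda$. Also $\sum_I\sqrt{p_h/p^*}\le C$ by (8). Altogether, $\sum_Ie_h\le C\sqrt\Lambda$.

*Step 3: halving.* By (7),
$$\frac{p_{h-1}}{p_h}\ge1+\frac{q_h}{p_h}\ge2\sqrt{\frac{q_h}{p_h}}\ge\frac2{1+e_h}.$$
Multiplying over $I$ and using $p_{H-1}\ge1$, we get
$$|I|\le\log_2p^*+2\sum_Ie_h\le\frac{2g}d+C\sqrt\Lambda .$$
The lemma follows because $H=g+2+|I|$. ∎

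**Theorem 1 (depth law).** Under Assumption 1, the following hold for every regular round $t$ and every integer $h\ge0$.

- **(a)** $f^*-f(c_t)\le2^{-H_t/(d+2)+C\sqrt\Lambda}$.
- **(b)** If $t\le\kappa\Lambda W_h$, then $H_t\le Dh+C\sqrt\Lambda$.
- **(c)** At most $C\Lambda W_h$ of the rounds $\tau\le t$ have $H_\tau\le Dh$.

*Proof.* (a) Lemma 3 bounds the gap by $6k_12^{-g/d}$. Now apply Lemma 4 and $dD=d+2$.

(b) Lemma 3 forces $g\le h$, and Lemma 4 applies.

(c) Call $v$ *good* if $\Delta_v\le2\epsilon_{|v|}$, and let $N'_k$ count the good nodes of depth $k$. Fix $j$ with $2m^j\le1$. Passing to the ancestor $j$ levels up shows that $N'_k\le2^jN_{\max(k-j,0)}$. Hence
$$\sum_{k\le h}N'_km^{-2k}\le CW_h .$$
By (G2), a node that is not good has $n_v\le9\Lambda\epsilon_{|v|}^{-2}$.

Different rounds stop at different nodes. The rounds before $t$ with depth at most $Dh$ are of three kinds.

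1. The walk meets a node that is not good at some depth $k\le h$. Counting by the first such node, there are at most $\sum_{k=1}^h18N'_{k-1}\Lambda\epsilon_k^{-2}$ of these.
2. The walk stops at a good node of depth less than $h$. There are at most $\sum_{k<h}N'_k$ of these.
3. The walk stops at most $2h/d$ levels below a good node of depth $h$. There are at most $2N'_hm^{-2h}$ of these.

The total, including round $t$, is at most $C\Lambda W_h$. ∎

**Corollary 1.** For every $f$ satisfying Assumption 1, HOO almost surely has
$$\liminf_{n\to\infty}\frac{\max_{t\le n}H_t}{\log_2n}=\frac{d+2}{d_0+2}.$$
If the upper limit defining $d_0$ is a limit, then both the height and the mean depth $\frac1n\sum_{t\le n}H_t$ equal
$$\Big(\frac{d+2}{d_0+2}+o(1)\Big)\log_2n .$$
The second statement also holds for RHT, with probability at least $1-3/T$, in a cell with a fixed $f$ that receives $n\ge T^{\Omega(1)}$ rounds.

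*Proof.* By Definition 1, $\limsup_h(\log_2W_h)/h=(d_0+2)/d$, and this is a limit when $d_0$ is.

Apply (c) with the largest $h$ for which $W_h\le n/\Lambda^2$. All but $o(n)$ rounds then have depth above $Dh$, which gives the lower bounds.

Once $\kappa\Lambda\ge1$, part (b) bounds the depth of every regular round $t\le W_h$ by $Dh+C\sqrt\Lambda$. The finitely many exceptional rounds of HOO do not affect the limits. For the first statement, take $n=\lfloor W_h\rfloor$ along a sequence attaining the upper limit. For the second, take the least $h$ with $W_h\ge n$. ∎

*Remark 1.* Easier instances grow deeper trees. On the dyadic tree of $[0,1)$ with $k_1=1$ and $m=1/2$, a constant function gives height $\sim\log_2n$, while $f(c)=1-c$ gives $\sim\frac32\log_2n$. By (a), the course that HOO played at its deepest node has gap at most $n^{-1/(d_0+2)+o(1)}$.

## V. Exact Implementation of the Anytime Tree

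### A. Algorithm

Small depth alone does not make HOO fast, because $\Lambda$ increases and every bound changes in every round. We therefore regard each bound as a line in $\sigma=\sqrt\Lambda$:
$$B_v(\sigma)=\hat\mu_v+\epsilon_{|v|}+\sigma/\sqrt{n_v}.$$
The line of a node has smaller slope than the lines of all its visited descendants.

Each node stores two pointers, one for the maximum and one for the minimum in the definition of $E_v$, together with the lines they select. A comparison between finite lines is *pending* in either of two cases:

- it is a maximum that selects the line of strictly smaller slope;
- it is a minimum that selects the line coming from the children.

Only a pending comparison can become wrong as $\sigma$ grows, and its *deadline* is the crossing point of its two lines. Each node also stores the earliest deadline in its subtree. A round has three steps.

1. While some deadline is at most the new value of $\sigma$, advance to the earliest one and flip that pointer. Update the selected lines and deadlines at that node and its ancestors, leaving all other pointers unchanged.
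2. Perform the walk at the new $\sigma$, reading each $E_v$ from its stored line.
3. Record the reward and recompute all stored data on the walk, from the bottom up.

A flip exchanges two lines that have equal values at that moment. So all pointers remain correct, even when deadlines coincide.

### B. Analysis

**Theorem 2.** For any rewards and any tie-breaking rule, this procedure makes exactly the decisions of HOO. If the height after $T$ rounds is less than $G$, it uses $O(TG^4)$ real arithmetic operations.

*Proof.* The stored lines give the exact $E$-values, so the decisions agree. Each flip and each walk costs $O(G)$. It remains to count the flips.

Give a pending maximum at $v$ the weight $|v|+1$, and give a pending minimum the weight $G^2+1$. Let $\Phi$ be the total weight.

When a maximum flips, it ceases to be pending and its output slope increases. The new line travels upward through the comparisons that select it, and none of these becomes pending. It stops at the first comparison that does not select it. That comparison can become pending only if it is a maximum, in which case it has smaller depth. So $\Phi$ falls by at least 1.

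When a minimum flips, it ceases to be pending. Only maxima at its ancestors can become pending, and their weights total at most $G^2$. Again $\Phi$ falls by at least 1.

Step 3 changes only comparisons on the walk, so it raises $\Phi$ by $O(G^3)$. Since $\Phi$ starts at zero and is nonnegative, there are $O(TG^3)$ flips. ∎

## VI. Time Complexity

We count locating a context cell and drawing a course from a region as unit operations.

**Theorem 3.** Suppose that Assumption 1 holds in each cell. With probability at least $1-3/T$, every round of RHT has depth at most
$$\Big(1+\frac d2\Big)\log_2T+C\sqrt\Lambda ,$$
and the coefficient $1+d/2$ cannot be lowered. RHT runs in time $O(T\ln T)$, both on this event and in expectation. Almost surely, the first $T$ rounds of HOO can be executed in time $O(T\ln^4T)$.

*Proof.* Since $W_h\ge2^{2h/d}$, Theorem 1(b) applies to all regular rounds with $h=\frac d2\log_2T+O(1)$. This gives the depth bound.

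With $\Lambda$ fixed, only values on the walk change, so round $t$ costs $O(H_t)$. The failure event adds $O(T^2\cdot3/T)$ to the expected time. For HOO, the same argument gives height $O(\ln T)$ almost surely, and Theorem 2 applies.

For sharpness, send all students to one cell. Let $f(c)=1-\min(1,k_1)m^{h(c)}$, where $h(c)\le\infty$ is the depth to which $c$ follows the leftmost branch. Assumption 1 holds and $N_h$ is bounded, so Corollary 1 applies with $d_0=0$. ∎

**Table I. Theoretical comparison**

| Algorithm | Growth restricted | Needs horizon | Worst-case height bound | Time |
|---|---|---|---|---|
| HOO [2] | No | No | $T$ | $O(T^2)$ |
| Truncated HOO [2] | Yes | Yes | $\sim\frac d2\log_2T$ | $O(T\ln T)$ |
| HCT [3] | Yes | No | $O(\ln T)$ | $O(T\ln T)$ |
| RHT, this paper | No | Yes | $\sim(1+\frac d2)\log_2T$ | $O(T\ln T)$ |
| HOO, this paper | No | No | $\sim(1+\frac d2)\log_2T$ | $O(T\ln^4T)$ |

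## VII. Deep Trees Without the Weak Lipschitz Condition

Lemma 1 holds for all rewards, so one might expect logarithmic depth with no assumption. One might at least expect it under *local smoothness* [8], which asks that, for some maximizer $c^*$, every node $v\ni c^*$ has $\inf_vf\ge f^*-\epsilon_{|v|}$. Both expectations are false.

**Theorem 4.** Run RHT in one cell on the dyadic tree of $[0,1)$ with noiseless rewards. Fix $k_1,k_2,m$ and let $T$ be large.

- **(i)** There is a monotone $f$ for which half of the rounds have depth $\Omega((T/\ln T)^{1/3})$, however courses are drawn from regions.
- **(ii)** If the midpoint of each region is recommended, there is an $f$ for which the height is $\Omega(T/(\ln T)^{6d+3})$.
- **(iii)** If midpoints are recommended and $k_1\ge1$, there is a locally smooth $f$ for which the height is at least $T^\gamma$, where $\gamma>0$ depends only on $d$.

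*Proof.* For (i), let $f(0)=1$. On $s_h=[2^{-h},2^{1-h})$, let $f$ equal
$$y_h=\frac{1-m^h}2+\frac{\min(h,K)}{2K}.$$
The sibling of $s_h$ always has $E\ge y_{h+1}$. So if a walk enters $s_h$, all its later nodes have $B\ge y_{h+1}$.

Fix $j\ge0$ with $k_1m^j\le(1-m)/2$. For $h<K$, a visited node $j$ levels below $s_h$ can then be entered only while $b_v\ge1/(2K)$. Thus $s_h$ receives at most $2^j(4\Lambda K^2+2)$ visits, and all but $C\Lambda K^3$ rounds reach depth $K-1$. Take $K=\lfloor(T/(2C\Lambda))^{1/3}\rfloor$.

Parts (ii) and (iii) are proved in Appendix B. ∎

*Remark 2.* Building a branch of length $H$ takes at least $H^2/2$ steps. So in (ii) the running time of RHT is quadratic up to logarithmic factors. Part (i) covers the random draw used in [1]. Parts (ii) and (iii) use a deterministic choice, which HOO and Theorem 1 permit.

## VIII. Conclusion

Under the weak Lipschitz condition, the untruncated tree reaches depth $(1+2/d)h$, up to an error of $O(\sqrt{\ln T})$, after $\Theta(W_h\ln T)$ rounds. This establishes the time bound stated for RHT and makes the original HOO computable in near-linear time. The condition cannot be replaced by smoothness at one maximizer. We have not determined whether the error $\sqrt{\ln T}$ is sharp, nor the best exponent in Theorem 4(iii).

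## Appendix A: Proof of Lemma 2

We use the maximal Hoeffding–Azuma inequality. If each weight $w_t$ is determined before $r_t$ is observed and $\sum_tw_t^2\le K$ surely, then
$$\mathbb P\Big(\sup_n\sum_{t\le n}w_t\big(r_t-f(c_t)\big)>y\Big)\le e^{-2y^2/K}.$$

*(G1).* Consider the first $k$ visits to the node created in round $i$. Their noise sum exceeds $\frac78\sqrt{\Lambda k}$ in absolute value with probability at most $2e^{-3\Lambda/2}$. For RHT there are at most $T^2$ pairs $(i,k)$ over all cells, so the failure probability is at most $2/T$.

For HOO, use $2\ln\max(i,k)$ in place of $\Lambda$. This is at most the value of $\Lambda$ in any round in which the pair matters. The probabilities $2\max(i,k)^{-3}$ are summable, so almost surely only finitely many pairs fail. Those pairs also satisfy (G1) once $\Lambda$ is large.

*(G3).* Fix $\ell$, the branch down to depth $K$, the index $i$, the integers $j_h$, and a sign for each $h$. There are at most $2^{\ell+1}\cdot\ell\cdot4^\ell\cdot2^\ell\le e^{4\ell}$ choices.

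Give each of the first $2^{j_h}$ visits to $s_h$ the weight $\pm2^{-j_h/2}$. The subtrees of the $s_h$ are disjoint, so the squared weights total at most $\ell$. The weighted sum ever exceeds $2\ell$ with probability at most $e^{-8\ell}$.

Thus the inequality for a given $\ell$ fails at some time with probability at most $e^{-4\ell}$. For RHT, summing over $\ell\ge\Lambda$ and at most $T$ cells gives less than $1/T$. For HOO, apply the Borel–Cantelli lemma over $\ell$.

*(G2).* This is trivial if $n_v\le1$. Otherwise, suppose that (G1) held in the round of the last visit to $v$. In that round $B_v\ge\beta\ge f^*$. Since $\Lambda$ never decreases, (3) gives
$$R_v\le(n_v-1)\epsilon_{|v|}+2\sqrt{\Lambda(n_v-1)}+1,$$
which implies (G2). This settles RHT.

For HOO, (G1) holds from some round $t_0$ on. A node last visited before $t_0$ has $R_v\le n_v\le\sqrt{t_0n_v}$, which suffices once $\Lambda\ge t_0$. ∎

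## Appendix B: Proof of Theorem 4(ii) and (iii)

Distinct nodes have distinct midpoints, so we may assign rewards to nodes freely. We set $f=1$ except where stated.

A *comb* at a node $v_0$ of depth $h_1$ has a *spine* $v_0,v_1,\dots$ of successive left children. Its *tooth* $s_i$ is the sibling of $v_i$, for $i\ge1$. Each tooth has a capacity $M_i=2^{j_i}-1$: the nodes in its top $j_i$ levels pay 1, and its deeper nodes pay 0.

Write $p_i=n_{v_i}$, $q_i=n_{s_i}$ and $\epsilon=\epsilon_{h_1}$. Now $R_u$ counts the zero rewards in $u$, and $V_u=1-R_u/n_u+b_u$.

Suppose that $\epsilon\le N^{-2}$ with $N\ge3$. Between siblings with no zeros and counts at most $N$, inequality (2) forces the walk to take one with the smallest count. A tooth therefore fills level by level. If $M_i\le N$ or $q_i\le N$, it follows that
$$R_{s_i}=\max(q_i-M_i,0). \tag{9}$$

Let $u$ be a node below $v_0$ with $n_u\ge2$ and sibling $\bar u$. Use primes for values just before the last visit to $u$, at which time $\bar u$ was already visited. Then $R_u\le R'_u+1$, and (2) gives
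$$0\le R'_u\le\sqrt{\Lambda n'_u}-n'_u\big(V'_{\bar u}-1-\epsilon\big). \tag{10}$$

### Part (ii)

Give all teeth the same capacity $M=\Theta(\ln^3T)$, chosen so that $\delta=3\sqrt{\Lambda/M}$ satisfies $\delta(1+\ln T)\le1/2$. Let $h_1$ be least with $\epsilon\le M^{-2}$, and place a comb at every node of depth $h_1$.

We claim that every visited spine node has $R_{v_i}\le\delta p_i\ln p_i$. We use induction on time and, at each time, induction up the spine.

If $s_i$ has no zero, the claim passes directly from $v_i$ to $v_{i-1}$. Otherwise $q'_i\ge M$ and $V'_{v_i}\ge1-\delta\ln p_i$, so (10) gives
$$R_{s_i}\le\delta q_i(1+\ln p_i). \tag{11}$$
Since $\ln\frac{p_i+q_i}{p_i}\ge\frac{q_i}{p_i+q_i}$, we obtain
$$R_{v_{i-1}}\le\delta\big[(p_i+q_i)\ln p_i+q_i\big]\le\delta(p_i+q_i)\ln(p_i+q_i).$$
This proves the claim.

By (9) and (11), every tooth has $q_i\le2M$. Some comb receives at least $T2^{-h_1}-1$ visits, and $2^{h_1}\le CM^{2d}$. Its spine therefore has length $\Omega(T/M^{2d+1})$. ∎

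### Part (iii)

Let $N=\lfloor T^{1/(2d+5)}\rfloor$, and let $h_1$ be least with $\epsilon\le N^{-2}$. Place a single comb at depth $h_1$ in the left half of $[0,1)$. Then $f=1$ on the right half, so $f$ is locally smooth.

Let $A$ be the least power of two with $A-1\ge8\Lambda$. Let $2^{\nu(i)}$ be the largest power of two dividing $i$, and set
$$M_i=A\,2^{22\nu(i)}-1 .$$
We claim that, as long as $p_0\le N$,
$$R_{v_i}\le\tfrac23\sqrt{\Lambda p_i}\qquad\text{for all }i. \tag{12}$$
Assume (12) at all earlier times. Maximizing (10) over $n'_u$ and using $n'_u\epsilon\le1$ shows that, for $\tau>0$,
$$V'_{\bar u}\ge1+\tau\quad\Longrightarrow\quad R_u\le\frac{\Lambda}{4\tau}+2. \tag{13}$$

*A single tooth.* Suppose that $s_j$ has a zero. By (12), $V'_{v_j}-1-\epsilon\ge\frac14\sqrt{\Lambda/p_j}$. Then (10) gives $q_j\le17p_j$ and $R_{s_j}\le\sqrt{\Lambda q_j}+1$. Using (9) and $M_j\ge8\Lambda$, we conclude that
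$$M_j\le17p_j,\qquad q_j\le2M_j,\qquad R_{s_j}\le2\sqrt{\Lambda M_j}. \tag{14}$$

*A run of teeth.* Fix a visited $v_i$, and let $k>i$ be least such that $s_k$ has no zero. Applying (13) to $v_k$ with $\tau=\sqrt{\Lambda/p_{k-1}}$ gives
$$R_{v_{k-1}}=R_{v_k}\le\tfrac14\sqrt{\Lambda p_{k-1}}+2. \tag{15}$$
This bound is trivial when $p_k\le1$. If $k=i+1$, it proves (12) for large $T$.

Otherwise, a unique index $l$ with $i<l<k$ maximizes $\nu$. At most $2^a$ indices in this range have $\nu=\nu(l)-a$, and their capacities are at most $2^{-22a}M_l$. By (14), the number of zeros in the teeth of this range other than $s_l$ is at most
$$2\sqrt{\Lambda M_l}\sum_{a\ge1}2^{-10a}\le0.01\sqrt{\Lambda p_l}.$$
Together with (15), this gives $R_{v_l}\le\frac13\sqrt{\Lambda p_l}$.

Consider the last visit to $s_l$, and put $x=\sqrt{p_l/p'_l}\ge1$. The bound just obtained and (12) at that earlier time give
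$$V'_{v_l}-1\ge\sqrt{\Lambda/p_l}\,\max\Big(x-\frac{x^2}3,\ \frac x3\Big)\ge\frac23\sqrt{\Lambda/p_l}.$$
By (13), $R_{s_l}\le\frac38\sqrt{\Lambda p_l}+2$. Adding the three contributions, for large $T$,
$$R_{v_i}\le\big(\tfrac14+0.01+\tfrac38\big)\sqrt{\Lambda p_l}+4\le\tfrac23\sqrt{\Lambda p_i}.$$
This proves (12).

*The comb receives $N$ visits.* Suppose it does not. By (12), $E_{v_0}\ge V_{v_0}\ge1+\epsilon$ in every round. All zeros lie in the comb, so each non-root ancestor of $v_0$ has $V\ge1$ and $B\ge1+\epsilon$. Hence $\beta\ge1+\epsilon$.

A visited node of depth $h_1+1$ can then be entered only while $b_v\ge(1-m)\epsilon$. It follows that
$$T\le C\,2^{h_1}\Lambda\epsilon^{-2}\le C\Lambda N^{2d+4},$$
which is false for large $T$.

*The height.* When $p_0=N$, let $K$ be the number of visited spine nodes. Only the teeth $s_1,\dots,s_K$ can have been visited. By (9) and (14), each has $q_j\le2M_j\le2AK^{22}$. Thus $N\le3AK^{23}$. Since $A=O(\ln T)$, the result holds with $\gamma=1/(24(2d+5))$. ∎
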